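\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{{\underline\gamma}}
\newcommand{\gu}{{\overline\gamma}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Aggregate portfolios of competing investors]{Aggregate portfolios of many competing investors with value at risk based constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ agents in a complete market. Each maximizes her expected utility subject to reaching a target share of the total wealth with a prescribed probability, where the targets are of order $1/n$. The utility functions may differ, provided that their relative risk aversions are bounded and bounded away from zero. For probabilities below one and under an explicit capital condition, we construct pure approximate Nash equilibria with an error of order $1/n$. Our main result determines what competition does to the group as a whole. If the sum of the targets stays below a constant smaller than one, then in every $\eps$-equilibrium the total wealth is, up to a relative error $O(\sqrt{\eps+1/n})$, a decreasing function of the state price density. The elasticity of this function lies in the smallest closed interval containing the agents' relative risk tolerances and the number one. The same holds for all monotone criteria based on the distribution of an agent's share up to her target. For a common power utility we also prove the converse, so that the possible limits are exactly the claims whose elasticity lies between those of the Merton and the Kelly portfolio. If the targets add up to one, the conclusion can fail because of herding.
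\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; competitive investment; value at risk; aggregation; Kelly portfolio}

\section{Introduction}

Fund managers are assessed against their peers, and a manager who is behind has a reason to gamble. \cite{BG25} captured this in a game where each of $n$ agents maximizes her expected utility subject to
\begin{equation}\label{eq:var}
\PP\Big(X_i\ge\sum_{j\ne i}\beta_{ij}X_j\Big)\ge\alpha_i ,
\end{equation}
with $X_j$ the terminal wealth of agent $j$. In the equilibria they found, a poorer agent jumps up to her benchmark on an event of probability $\alpha_i$, pays for this elsewhere, and may have to trade violently shortly before maturity. For a regulator, or for a saver who holds many funds, the next question is whether such bets add up. Can competition make a whole industry gamble, and which aggregate portfolios can it produce? We study this question for large groups whose members compare themselves with a common index.

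We first recall the related work. In most portfolio games, a difference or a ratio of wealths enters a concave utility function; see \cite{ET15}, \cite{LZ19} and \cite{BG23}. \cite{T23} treats multiplicative criteria in complete markets and obtains a unique equilibrium for utilities close to CRRA or for weak competition. \cite{FR11} show that equilibria can fail to exist and turn to approximate ones. In \cite{BM14}, two managers with non-concave objectives gamble in opposite directions.

Two earlier results point to a special role of the log-optimal, or Kelly, portfolio. \cite{BC80,BC88} solve two-person zero-sum games in the ratio of the wealths, and both players hold the Kelly portfolio multiplied by an independent fair lottery. These players do not care about their own wealth. The explicit formulas of \cite{LZ19}, specialized to identical CRRA agents and one stock, replace the risk aversion $\gamma$ by a convex combination of $\gamma$ and $1$. This concerns one particular smooth criterion, under which nobody gambles.

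A second line of work concerns value at risk constraints for a single agent; see \cite{BS01} and, for stochastic benchmarks, \cite{LLZ21}. Such constraints are not convex, so results on mean field games with convex terminal constraints \citep{CDV26} do not apply to them. For the game \eqref{eq:var}, \cite{BG25} compute the equilibria of two agents with the same CRRA utility. For more agents they assume logarithmic utility, and give a necessary form of the equilibria if $\sum_i\alpha_i\le1$ and a verification result otherwise. They leave agents with different utility functions as an open problem.

In our model the market is complete and atomless, and its state price density $Z$ satisfies a moment condition. We take $\beta_{ij}=\beta_i<1$. Then \eqref{eq:var} asks agent $i$ to own at least the share $\kappa_i=\beta_i/(1+\beta_i)$ of the total wealth $V=\sum_jX_j$. We write $\beta=\max_i\beta_i$ and $K=\sum_i\kappa_i$. If the benchmarks are bounded multiples of the average wealth, $\beta$ is of order $1/n$. The utility functions may differ. Their relative risk aversions have to lie in an interval $[\gl,\gu]\subset(0,\infty)$, which we enlarge if necessary so that it contains $1$. In an $\eps$-Nash equilibrium all constraints hold exactly, and no agent can do as well while saving more than the fraction $\eps$ of her capital. With $v$ the total initial capital, we prove the following.
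\begin{itemize}
\item[a)] If all $\alpha_i<1$ and the capital of each agent $i$ exceeds $(1+\beta)\alpha_i\kappa_iv$, a pure $\beta$-Nash equilibrium exists (Theorem \ref{thm:exist}). There is no condition on $\sum_i\alpha_i$.
\item[b)] If $K<1$, then for \emph{every} $\eps$-Nash equilibrium there is a decreasing function $m$ with elasticity between $1/\gu$ and $1/\gl$ such that
\[
\EE\big[Z\,|V-m(Z)|\big]\le(\Delta+\Delta^2)\,v,\qquad \Delta^2=\frac{4(\eps+\beta)}{\gl\,(1-K)}
\]
(Theorem \ref{thm:main}). The bound does not depend on the probabilities, the distribution of capital or the market. It remains true when \eqref{eq:var} is replaced by any monotone concern for the distribution of the agent's share, capped at $\kappa_i$.
\item[c)] For a common power utility, every such claim $m(Z)$ is a limit of equilibrium total wealths with $\Delta\to0$ (Theorem \ref{thm:converse}). Hence the description in b) is exact.
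\end{itemize}
Thus, when $\Delta$ is small, the individual bets nearly cancel. What remains of the competition is at most a shift of the aggregate portfolio towards the Kelly portfolio. In a Black--Scholes market, the aggregate stock position is close to a bounded multiple of the Kelly position (Theorem \ref{thm:strategy}). The condition $K<1$ cannot be dropped: for $K=1$ the agents can herd on a bet which is independent of $Z$, even if all $\alpha_i<1$. We make no claim about uniqueness or about the existence of exact equilibria. Whenever exact equilibria exist, b) applies to them with $\eps=0$.

The proofs draw on several known ideas. We use the pointwise Lagrange function of \cite{BS01} and \cite{BG25}, convexification on an atomless space \citep{A65}, and rounding in the spirit of \cite{S69}. Measuring suboptimality by wasted capital follows \cite{D88}. Working with shares is common in contest theory \citep{CH05}, and our comparison of two states is a quantitative form of monotone comparative statics \citep{T78}. The new point is an order on the pairs (state price, total wealth) along which the desired share of \emph{every} agent falls, whatever her relative concerns are. Since shares add up to one, an equilibrium can hardly contain two ordered states.

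In Section \ref{sec:market} we describe the market. Section \ref{sec:multi} introduces the game and proves existence, and Section \ref{sec:total} contains the main theorem. Logarithmic utility, power utility and the case $K=1$ are treated in Section \ref{sec:examples}. Section \ref{sec:conclusion} concludes, and the auxiliary results are proved in the appendix.

\section{Financial market}\label{sec:market}

Let $(\Omega,\mathcal F,\PP)$ be a complete and atomless probability space. The market has horizon $T$ and zero interest rate, and it is arbitrage-free and complete. Its state price density $Z=Z_T>0$ satisfies $\EE Z=1$, and every random variable $Y\ge0$ with finite price $\EE[ZY]$ can be replicated. We denote by $\QQ$ the measure with density $Z$. We fix constants $0<\gl\le1\le\gu<\infty$ and assume throughout that
\begin{equation}\label{eq:moment}
\EE\big[Z^{-1/\gl}\big]<\infty .
\end{equation}
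The standard example is the Black--Scholes market, driven by a $d$-dimensional Brownian motion $W$ which generates $\mathcal F$. It has a drift vector $\mu\ne0$ and an invertible volatility matrix $\sigma$, and
\[
Z_t=\exp\Big(-\theta^\top W_t-\tfrac12\|\theta\|^2t\Big),\qquad\theta=\sigma^{-1}\mu .
\]

Agent $i$ has a utility function $U_i\in C^2(0,\infty)$ with $U_i'>0$ and
\[
\gl\le-\frac{\xi U_i''(\xi)}{U_i'(\xi)}\le\gu,\qquad \xi>0 .
\]
By the mean value theorem in logarithmic coordinates, for all $\xi_1,\xi_2>0$ we have
\begin{equation}\label{eq:rra}
U_i'(\xi_2)/U_i'(\xi_1)=(\xi_1/\xi_2)^{\gamma}\quad\text{for some }\gamma\in[\gl,\gu].
\end{equation}
In particular, $U_i'$ is a decreasing bijection of $(0,\infty)$. We call its inverse $I_i$. Let $\mathcal X_i$ be the set of random variables $Y>0$ with finite price for which $U_i(Y)$ is integrable.

\begin{remark}\label{rem:int}
Let $\lambda>0$ and $a=I_i(Z/\lambda)$. By \eqref{eq:rra} we have $a\le c(1+Z^{-1/\gl})$ for a constant $c$, and concavity gives $U_i(1)-Z/\lambda\le U_i(a)\le U_i(1)+U_i'(1)a$. Hence $a\in\mathcal X_i$ by \eqref{eq:moment}. As a function of $\lambda$, its price is a continuous increasing bijection of $(0,\infty)$. Moreover,
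\begin{equation}\label{eq:fenchel}
\lambda U_i(Y)-ZY\le\lambda U_i(a)-Za\qquad\text{for all }Y>0 .
\end{equation}
So $a$ is the optimal wealth without constraint for its price. It also follows that a claim of finite price belongs to $\mathcal X_i$ as soon as it dominates an element of $\mathcal X_i$. For power utility with risk aversion $\gamma$, the claim $a$ is a multiple of $Z^{-1/\gamma}$ (the Merton portfolio). For logarithmic utility it is a multiple of $1/Z$ (the Kelly portfolio).
\end{remark}

\section{Multi agent case}\label{sec:multi}

There are $n\ge2$ agents with initial capitals $x_i>0$, probabilities $\alpha_i\in[0,1]$ and weights $\beta_i\in[0,1)$, where not all weights are zero. A \emph{profile} is a vector $(X_1,\dots,X_n)$ with $X_i\in\mathcal X_i$ and $\EE[ZX_i]=x_i$. We write
\[
v=\sum_{i}x_i,\qquad V=\sum_iX_i,\qquad B_i=V-X_i,\qquad S_i=X_i/V .
\]
Given the wealth of the others, agent $i$ faces the problem
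\[
(P_i)\ \left\{\begin{array}{l}
\EE U_i(Y)\to\max\\
\PP(Y\ge\beta_iB_i)\ge\alpha_i,\\
\EE[ZY]=x_i,\quad Y\in\mathcal X_i .
\end{array}\right.
\]
We use the abbreviations
\[
\kappa_i=\frac{\beta_i}{1+\beta_i},\qquad K=\sum_i\kappa_i,\qquad\beta=\max_i\beta_i,\qquad\kappa=\max_i\kappa_i .
\]
Note that $(1+\beta)(1-\kappa)=1$ and that $X_i\ge\beta_iB_i$ is equivalent to $S_i\ge\kappa_i$. We call $\kappa_i$ the \emph{target share} of agent $i$.

\begin{definition}\label{def:nash}
Let $\eps\in[0,1)$. A profile is an \emph{$\eps$-Nash equilibrium} if, for each $i$, we have $\PP(X_i\ge\beta_iB_i)\ge\alpha_i$, and every $Y\in\mathcal X_i$ with
\[
\EE U_i(Y)\ge\EE U_i(X_i)\quad\text{and}\quad\PP(Y\ge\beta_iB_i)\ge\alpha_i
\]
satisfies $\EE[ZY]\ge(1-\eps)x_i$.
\end{definition}

\begin{remark}\label{rem:model}
\begin{itemize}
\item[a)] Choose $L$ such that $\PP(Y\le L)\ge\frac12$ for all $Y>0$ of price at most $x_i$. If $Y$ violates Definition \ref{def:nash}, agent $i$ can put the saved capital into the bond. This gives an admissible deviation which gains more than $\eps x_iU_i'(L+x_i)/2$ in expected utility. Hence exact Nash equilibria are $0$-Nash equilibria, and approximate equilibria in the usual sense of small utility gains are covered as well.
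\item[b)] Weights $\beta_{ij}=\vartheta_iw_j$ with $w_j>0$ in \eqref{eq:var} reduce to our setting with $\beta_i=\vartheta_iw_i$, provided these numbers are less than one. It suffices to replace $X_j$ by $w_jX_j$, which does not affect the bounds on the risk aversion.
\item[c)] For $n\ge3$, \cite{BG25} assume $\sum_{j\ne i}\beta_{ij}\le1$. For $\beta_{ij}=\beta_i$ this gives $\beta\le1/(n-1)$ and $K\le1$, with $K=1$ only if all $\beta_i=1/(n-1)$. An agent with $\alpha_i=0$ can always be assigned $\beta_i=0$.
\end{itemize}
\end{remark}

To construct an equilibrium, we let all agents respond to one index which is slightly larger than the total wealth. Fix multipliers $p=(\lambda_i,\eta_i)_{i\le n}$ with $\lambda_i>0$ and $\eta_i\ge0$. For a state price $z>0$ and an index value $y>0$, consider the deterministic problem
\[
(L_i)\ \left\{\begin{array}{l}
\lambda_iU_i(\xi)-z\xi+\eta_ie\to\max\\
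\xi>0,\quad e\in\{0,1\},\quad\xi\ge e\kappa_iy .
\end{array}\right.
\]
The choice $e=1$ means that the agent meets her target. Her unconstrained choice and the net cost of meeting the target are
\begin{equation}\label{eq:cost}
a_i=I_i(z/\lambda_i),\qquad C_i=\int_{a_i}^{a_i\vee\kappa_iy}\big(z-\lambda_iU_i'(t)\big)\,dt\in[0,\kappa_izy].
\end{equation}
By strict concavity, the only candidates for a solution are $(a_i,0)$ and $(a_i\vee\kappa_iy,1)$. The first is optimal if and only if $C_i\ge\eta_i$, and the second if and only if $C_i\le\eta_i$.

We call $(y,(\xi_i,e_i)_{i\le n})$ \emph{balanced} for $(p,z)$ if each $(\xi_i,e_i)$ solves $(L_i)$ and
\[
(1-\kappa)y\le\sum_i\xi_i\le y .
\]
Lemma \ref{lem:balanced} shows that balanced vectors always exist. By Lemma \ref{lem:verify}, it remains to choose the multipliers so that the budgets and the probabilities come out right.

\begin{theorem}[Existence]\label{thm:exist}
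Suppose that
\begin{equation}\label{eq:capital}
\alpha_i<1\quad\text{and}\quad x_i>(1+\beta)\,\alpha_i\kappa_iv,\qquad i=1,\dots,n .
\end{equation}
Then a $\beta$-Nash equilibrium exists.
\end{theorem}

\begin{proof}
Choose $L_i>1$ so large that
\[
b_i:=\frac{(1+\beta)\alpha_i\kappa_iv}{1-L_i^{-\gl}}<x_i .
\]
Define $0<\underline\lambda_i<\overline\lambda_i$ and $\overline\eta_i>0$ by
\[
L_i\,\EE[ZI_i(Z/\underline\lambda_i)]=x_i-b_i,\qquad\EE[ZI_i(Z/\overline\lambda_i)]=x_i,\qquad\overline\eta_i=\frac{\beta v}{1-\alpha_i},
\]
and let $\Pi=\prod_i[\underline\lambda_i,\overline\lambda_i]\times[0,\overline\eta_i]$. For $p\in\Pi$ and $z>0$, let $\Gamma(p,z)$ be the set of all vectors $(zy,(z\xi_i,e_i)_i)$ such that $(y,(\xi_i,e_i)_i)$ is balanced.

These sets are nonempty by Lemma \ref{lem:balanced}~b). The graph of $\Gamma$ is closed, because $a_i$ and $C_i$ are continuous in $(p,z,y)$ and $y\ge\sum_ia_i>0$. Lemma \ref{lem:balanced}~a) and $e_iC_i\le\overline\eta_i$ show that the sets $\Gamma(p,Z)$ have a common integrable bound. By Lemma \ref{lem:aumann}~b), the set $G(p)$ of expectations of measurable selections of $\Gamma(p,Z)$ is nonempty and convex, and $G$ has a closed graph.

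Let $\mathcal D$ be a closed ball containing all $G(p)$. For $p\in\Pi$ and $g=(c_0,(c_i,q_i)_i)\in\mathcal D$, let $\Phi(p,g)$ be the point of $\Pi$ closest to $(\lambda_i+x_i-c_i,\ \eta_i+\alpha_i-q_i)_i$. By Kakutani's theorem, $(p,g)\mapsto\{\Phi(p,g)\}\times G(p)$ has a fixed point. Thus there are $p\in\Pi$ and a random vector $(M,(X_i,\1_{A_i})_i)$, almost surely balanced for $(p,Z)$, such that
\begin{align}
\EE[ZX_i]<x_i&\ \Rightarrow\ \lambda_i=\overline\lambda_i,&\EE[ZX_i]>x_i&\ \Rightarrow\ \lambda_i=\underline\lambda_i,\label{eq:fp1}\\
\PP(A_i)<\alpha_i&\ \Rightarrow\ \eta_i=\overline\eta_i,&\PP(A_i)>\alpha_i&\ \Rightarrow\ \eta_i=0.\label{eq:fp2}
\end{align}
From now on, $a_i$ and $C_i$ are evaluated at $(z,y)=(Z,M)$. We claim that
\begin{equation}\label{eq:cheap}
\EE[C_i\1_{A_i}]\le\alpha_i\kappa_i\,\EE[ZM].
\end{equation}
Indeed, $C_i\le\eta_i$ on $A_i$ and $C_i\ge\eta_i$ on $A_i^c$. If $\eta_i=0$, the left side vanishes. Otherwise $\PP(A_i)\le\alpha_i$ by \eqref{eq:fp2}, and the claim follows from $\EE[C_i\1_{A_i}]\le\PP(A_i)\EE C_i$ and \eqref{eq:cost}.

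Next we check the budgets. Since $X_i\ge a_i$, the first implication in \eqref{eq:fp1} excludes $\EE[ZX_i]<x_i$. Suppose that $\varrho:=\max_j\EE[ZX_j]/x_j>1$, and let $i$ attain the maximum. Then $\lambda_i=\underline\lambda_i$ and $\EE[ZM]\le(1+\beta)\varrho v$. Lemma \ref{lem:balanced}~a) and \eqref{eq:cheap} give
\[
\varrho x_i=\EE[ZX_i]\le\frac{\EE[C_i\1_{A_i}]}{1-L_i^{-\gl}}+L_i\,\EE[Za_i]\le\varrho b_i+x_i-b_i .
\]
This contradicts $b_i<x_i$. Hence $\EE[ZX_i]=x_i$ for all $i$, and $\EE[ZM]\le(1+\beta)v$.

Finally, suppose that $\PP(A_i)<\alpha_i$. Then $\eta_i=\overline\eta_i$, and so
\[
\overline\eta_i\,\PP(A_i^c)\le\EE C_i\le\kappa(1+\beta)v=\beta v .
\]
This says that $\PP(A_i^c)\le1-\alpha_i$, a contradiction. Therefore $\PP(A_i)\ge\alpha_i$, with equality if $\eta_i>0$. Lemma \ref{lem:verify} completes the proof.
\end{proof}

\begin{remark}
This equilibrium is also approximate in terms of utility. By \eqref{eq:gain}, no admissible deviation in $(P_i)$ gains more than $\beta x_i/((1-\beta)\underline\lambda_i)$. The other agents enter $\underline\lambda_i$ only through the ratio of the two sides of the capital condition in \eqref{eq:capital}.
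\end{remark}

\section{Total wealth in equilibrium}\label{sec:total}

\subsection{General utility functions}

We now describe all approximate equilibria, and \eqref{eq:capital} is no longer assumed. The proof uses only the following property, which does not mention the probabilities $\alpha_i$.

\begin{definition}\label{def:eff}
A profile is \emph{$\eps$-efficient} if, for each $i$, every $Y\in\mathcal X_i$ with
\begin{equation}\label{eq:better}
\EE U_i(Y)\ge\EE U_i(X_i),\qquad\PP\Big(\frac{Y}{Y+B_i}\ge s\Big)\ge\PP(S_i\ge s)\quad\text{for all }s\in[0,\kappa_i]
\end{equation}
satisfies $\EE[ZY]\ge(1-\eps)x_i$.
\end{definition}

\begin{remark}
Taking $s=\kappa_i$ shows that every $\eps$-Nash equilibrium is $\eps$-efficient. Many other games are covered too. Let the objective of agent $i$ be a function of her expected utility and of the law of $S_i\wedge\kappa_i$. Suppose it is strictly increasing in the former and nondecreasing in the latter for first order stochastic dominance. She may also face any constraint on this law which is preserved when the law increases. As in Remark \ref{rem:model}~a), a profile which is a Nash equilibrium of such a game is $0$-efficient. Examples are several value at risk constraints, a bound on $\EE(\kappa_i-S_i)^+$, and a nondecreasing bonus $f_i(S_i\wedge\kappa_i)$ added to the utility. The bonus need not be concave or continuous.
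\end{remark}

Let $\mathcal M$ be the set of functions $m:(0,\infty)\to(0,\infty)$ with
\[
\Big(\frac{z_2}{z_1}\Big)^{-1/\gl}\le\frac{m(z_2)}{m(z_1)}\le\Big(\frac{z_2}{z_1}\Big)^{-1/\gu}\qquad\text{for all }z_1<z_2 .
\]
For differentiable $m$ this says that the elasticity $-zm'(z)/m(z)$ lies in $[1/\gu,1/\gl]$. A claim $m(Z)$ with $m\in\mathcal M$ has no jumps and depends on no randomness other than $Z$. Its price is finite by \eqref{eq:moment}.

\begin{theorem}[Total wealth]\label{thm:main}
For every $\eps$-efficient profile, and in particular for every $\eps$-Nash equilibrium, there is a function $m\in\mathcal M$ with the following properties.
\begin{itemize}
\item[a)] If $K<1$, then
\begin{equation}\label{eq:main}
\EE\big[Z\,|V-m(Z)|\big]\le(\Delta+\Delta^2)\,v,\qquad\text{where }\ \Delta=\sqrt{\frac{4(\eps+\beta)}{\gl\,(1-K)}} .
\end{equation}
\item[b)] For every value of $K$,
\[
\EE\bigg[Z\,\Big(\frac{V-m(Z)}{V\vee m(Z)}\Big)^2\sum_i(X_i-\kappa_iV)^+\bigg]\le\frac{8(\eps+\beta)}{\gl}\,v .
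\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Multipliers.} Apply Lemma \ref{lem:mult} to each agent, with $\delta=(\beta-\kappa)v/n>0$. We obtain $\lambda_i>0$ and a bounded nondecreasing step function $\phi_i$ which is constant on $[\kappa_i,\infty)$. For $s,z,y>0$ put
\[
\ell_i(s;z,y)=\lambda_iU_i(sy)-zsy+\phi_i(s),\qquad R_i(s;z,y)=\max_{t>0}\ell_i(t;z,y)-\ell_i(s;z,y).
\]
Thus $R_i$ is the regret from holding the share $s$ when the state price is $z$ and the total wealth is $y$. By the lemma, $R:=\sum_iR_i(S_i;Z,V)$ satisfies
\begin{equation}\label{eq:regret}
\EE R\le(\eps+\beta)v .
\end{equation}
Let $s_i(z,y)$ be the largest maximizer of $\ell_i(\cdot\,;z,y)$, and let $a_i(z)=I_i(z/\lambda_i)$. As noted at the beginning of Section \ref{sec:mult},
\begin{equation}\label{eq:free}
s_i(z,y)\ge a_i(z)/y,\quad\text{with equality if }s_i(z,y)>\kappa_i .
\end{equation}

\emph{Step 2: The function $m$.} We write
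\[
(z_1,y_1)\prec(z_2,y_2)\quad\text{if}\quad z_1y_1^\gamma<z_2y_2^\gamma\ \text{ for all }\gamma\in[\gl,\gu].
\]
In this case $s_i(z_2,y_2)\le s_i(z_1,y_1)$ for every $i$, by Lemma \ref{lem:compare}. In particular, each $s_i(z,y)$ and the sum $\Sigma(z,y):=\sum_is_i(z,y)$ are nonincreasing in $y$. By \eqref{eq:free}, $\Sigma(z,y)\to\infty$ as $y\to0$. Since $\phi_i$ is bounded and $\lambda_iU_i(\xi)-z\xi\to-\infty$ as $\xi\to\infty$, the wealth $ys_i(z,y)$ is bounded in $y$. So $\Sigma(z,y)\to0$ as $y\to\infty$. Hence there is a unique $m(z)\in(0,\infty)$ with
\[
\Sigma(z,y)\ge1\ \text{ for }y<m(z),\qquad\Sigma(z,y)<1\ \text{ for }y>m(z).
\]
Suppose that $(z_1,m(z_1))\prec(z_2,m(z_2))$. Then $(z_1,y_1)\prec(z_2,y_2)$ for some $y_1>m(z_1)$ and $y_2<m(z_2)$. This gives $1\le\Sigma(z_2,y_2)\le\Sigma(z_1,y_1)<1$, which is impossible. So no two points on the graph of $m$ are ordered. By the intermediate value theorem, for $z_1<z_2$ there is $\gamma\in[\gl,\gu]$ with $z_1m(z_1)^\gamma=z_2m(z_2)^\gamma$. This means that $m\in\mathcal M$.

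\emph{Step 3: A lower bound for the regret.} Fix a state with $V\ne m(Z)$ and a number $y$ strictly between $V$ and $m(Z)$. Put
\[
r=\frac{V\wedge y}{V\vee y},\qquad\hat y=\frac{2Vy}{V+y},\qquad s_i=s_i(Z,y),\qquad\hat s_i=s_i(Z,\hat y),
\]
\[
F=\sum_i(S_i-\kappa_i)^+,\qquad f=\sum_i(s_i-\kappa_i)^+,\qquad\rho=\Big(\frac{1+r}2\Big)^{\gl}.
\]
Since $\gl\le1$, we have $1-\rho\ge\gl(1-r)/2$. We also note that $\sum_iS_i=1$ and
\begin{equation}\label{eq:f}
f\ge\sum_is_i-K,\qquad\sum_i(S_i-s_i)^+\ge F-f .
\end{equation}

\emph{Case I: $m(Z)<y<V$.} Here $\sum_is_i<1$, $y/\hat y=(1+r)/2$ and $\hat y/V=2r/(1+r)\le(1+r)/2$. Apply the first inequality of Lemma \ref{lem:compare} to $(Z,\hat y)$ and $(Z,V)$, and sum over $i$. This gives
\[
R\ge(1-\rho)ZVD,\qquad\text{where }D:=\sum_i(S_i-\hat s_i)^+ .
\]
We have $\hat s_i\le s_i$, so that $D\ge F-f$ by \eqref{eq:f}. If $s_i>\kappa_i$, then by \eqref{eq:free} either $\hat s_i\le\kappa_i$ or $\hat s_i=s_i(1+r)/2$. Therefore $s_i-\hat s_i\ge\frac{1-r}2(s_i-\kappa_i)^+$ for all $i$, and
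\[
D\ge1-\sum_i\hat s_i\ge\Big(1-\sum_is_i\Big)+\frac{1-r}2f\ge\frac{1-r}2\max\{f,1-K\}.
\]

\emph{Case II: $V<y<m(Z)$.} Here $\sum_is_i\ge1$, $V/\hat y=(1+r)/2$ and $y/\hat y=1+\frac{1-r}{2r}$. The second inequality of Lemma \ref{lem:compare}, applied to $(Z,V)$ and $(Z,\hat y)$, gives
\[
R\ge(1-\rho)ZVD,\qquad\text{where now }D:=\sum_i(\hat s_i-S_i)^+ .
\]
We have $\hat s_i\ge s_i$, so that $D\ge\sum_i(s_i-S_i)^+\ge\sum_i(S_i-s_i)^+\ge F-f$. If $s_i>\kappa_i$, then $\hat s_i\ge s_iy/\hat y$ by \eqref{eq:free}. Since $f\ge1-K$ by \eqref{eq:f}, we obtain
\[
D\ge\sum_i(\hat s_i-s_i)\ge\frac{1-r}{2r}f=\frac{1-r}{2r}\max\{f,1-K\}.
\]

In both cases,
\[
D\ge\frac{1-r}2\max\{f,F-f\}\ge\frac{1-r}4F\qquad\text{and}\qquad VD\ge\frac{1-r}2(1-K)(V\vee y).
\]
Now let $y\to m(Z)$. Then $1-r$ tends to $J:=|V-m(Z)|/(V\vee m(Z))$, and we get
\begin{equation}\label{eq:pointwise}
R\ge\frac\gl8\,ZVFJ^2,\qquad R\ge\frac\gl4(1-K)\,Z\big(V\vee m(Z)\big)J^2 .
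\end{equation}
Both inequalities are trivial in states with $V=m(Z)$.

\emph{Step 4: Integration.} The first inequality in \eqref{eq:pointwise} and \eqref{eq:regret} prove b). For $K<1$, the second one gives $\EE[Z(V\vee m(Z))J^2]\le\Delta^2v$. Write $uv$ for the left side of \eqref{eq:main}, which is finite. By the Cauchy--Schwarz inequality,
\[
(uv)^2\le\Delta^2v\;\EE\big[Z(V\vee m(Z))\big]\le\Delta^2v^2(1+u).
\]
Hence $u\le\Delta+\Delta^2$.
\end{proof}

\begin{remark}
Suppose that each agent wants to reach the fraction $\vartheta<1$ of her competitors' average wealth, so that $\beta_i=\vartheta/(n-1)$. Then $1-K\ge(1-\vartheta)(n-1)/n$. For fixed $\vartheta$ and $\gl$, the number $\Delta$ is therefore of order $\sqrt{\eps+1/n}$.
\end{remark}

\subsection{Replicating strategies for the total wealth}

In the Black--Scholes market, the strategies computed by \cite{BG25} contain terms with a factor $(T-t)^{-1/2}$, which come from the jumps of the terminal wealth. We show that the sum of the strategies is close to one with bounded leverage. Let $V_t$ be the total wealth at time $t$, and let $\pi_t\in\R^d$ be the total amounts which the agents invest in the stocks.

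\begin{theorem}\label{thm:strategy}
In the Black--Scholes market, let $K<1$ and consider an $\eps$-efficient profile. Let $(\widehat V_t,\widehat\pi_t)$ be the wealth and the strategy which replicate the claim $m(Z)$ from Theorem \ref{thm:main}. Then
\[
\widehat\pi_t=\delta_t\widehat V_t\,(\sigma\sigma^\top)^{-1}\mu\quad\text{with}\quad1/\gu\le\delta_t\le1/\gl,\qquad t<T .
\]
Moreover, for each $c>0$, with $\QQ$-probability at least $1-2(\Delta+\Delta^2)/c$ we have
\[
\sup_{t\le T}|V_t-\widehat V_t|<cv\qquad\text{and}\qquad\int_0^T\|\sigma^\top(\pi_t-\widehat\pi_t)\|^2\,dt<c^2v^2 .
\]
\end{theorem}

\begin{proof}
We have $\widehat V_t=g(t,Z_t)$, where $g(t,z)=\EE[H\,m(zH)]$ and $H=Z_T/Z_t$ is lognormal. The function $g$ is smooth for $t<T$. Membership in $\mathcal M$ means that $z^{1/\gu}m(z)$ is nonincreasing and $z^{1/\gl}m(z)$ is nondecreasing. Both properties carry over to $g(t,\cdot)$. It\^o's formula gives the stated form of $\widehat\pi_t$ with $\delta_t=-Z_t\,\partial_zg(t,Z_t)/g(t,Z_t)\in[1/\gu,1/\gl]$.

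The process $N_t=(V_t-\widehat V_t)/v$ is a continuous $\QQ$-martingale with $\EE_\QQ|N_T|\le u:=\Delta+\Delta^2$, and the integral in the theorem equals $v^2\langle N\rangle_T$. We may assume that $c>u$, so that $|N_0|<c$. Let $\tau$ be the minimum of $T$ and the first time at which $|N|=c$. Doob's inequality gives $\QQ(\sup_t|N_t|\ge c)\le u/c$. Furthermore,
\[
\EE_\QQ\langle N\rangle_\tau\le\EE_\QQ N_\tau^2\le c\,\EE_\QQ|N_\tau|\le cu ,
\]
and so $\QQ(\langle N\rangle_\tau\ge c^2)\le u/c$. Outside these two events, $\tau=T$ and both bounds hold.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Logarithmic utility}

If all agents have logarithmic utility, we may take $\gl=\gu=1$. Then $\mathcal M$ consists of the functions $c/z$, and the total wealth is determined up to the error term. This holds whether or not $\sum_i\alpha_i\le1$.

\begin{theorem}[Logarithmic utility]
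Let $U_i=\ln$ for all $i$ and $K<1$, and put $u=\Delta+\Delta^2$. In every $\eps$-Nash equilibrium,
\[
\EE\big[Z\,|V-v/Z|\big]\le2uv .
\]
If such an equilibrium exists, then $x_i\ge(\alpha_i-u)\kappa_iv$ for all $i$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $\EE|ZV-c|\le uv$ for a constant $c$. Since $\EE[ZV]=v$, we get $|v-c|\le uv$ and thus the first claim. It implies $\EE(v-ZV)^+\le uv$, because $v-ZV$ has mean zero. With $A=\{S_i\ge\kappa_i\}$ we conclude that
\[
x_i\ge\kappa_i\,\EE[ZV\1_A]\ge\kappa_i\big(\alpha_iv-\EE(v-ZV)^+\big)\ge(\alpha_i-u)\kappa_iv .\qedhere
\]
\end{proof}

So the threshold $\alpha_i\kappa_iv$ in the capital condition \eqref{eq:capital} is asymptotically sharp for logarithmic utility as $\Delta\to0$.

\subsection{Power utility}

Now let $U_i(\xi)=\xi^{1-\gamma}/(1-\gamma)$ for all $i$, with $\gamma>0$ and $\gamma\ne1$. We take $\gl=\gamma\wedge1$ and $\gu=\gamma\vee1$. The elasticities allowed in $\mathcal M$ then range from the Merton value $1/\gamma$ to the Kelly value $1$. Without competition only the value $1/\gamma$ occurs. With competition the whole class $\mathcal M$ occurs.

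\begin{theorem}[Power utility]\label{thm:converse}
For a random variable $V^*>0$ of finite price, the following are equivalent.
\begin{itemize}
\item[a)] $V^*=m(Z)$ for some $m\in\mathcal M$.
\item[b)] There are games as in Section \ref{sec:multi}, indexed by $k$, in which all agents have the above utility and $K^{(k)}<1$, and there are $\eps_k$-Nash equilibria of these games with total wealths $V^{(k)}$, such that
\[
\frac{\eps_k+\beta^{(k)}}{1-K^{(k)}}\to0\qquad\text{and}\qquad\EE\big[Z\,|V^{(k)}-V^*|\big]\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume b). The total capitals converge, so Theorem \ref{thm:main} gives $m_k\in\mathcal M$ with $m_k(Z)\to V^*$ in $L^1(\QQ)$. Along a subsequence, the convergence holds almost surely. The functions $t\mapsto\ln m_k(e^t)$ have a common Lipschitz constant, and along this subsequence they converge at some point. By the Arzel\`a--Ascoli theorem, a further subsequence of $(m_k)$ converges pointwise to some $m\in\mathcal M$. This proves a).

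Assume a). Write $m(z)=z^{-1/\gamma}h(z^{1-1/\gamma})$ and $\Lambda=Z^{1-1/\gamma}$. The condition $m\in\mathcal M$ says that $h(w)$ is nonincreasing and $wh(w)$ is nondecreasing. For $\zeta\in(0,1)$ put
\[
h_\zeta=(h^{1-\zeta}\vee\zeta)\wedge\zeta^{-1},\qquad H=h_\zeta(\Lambda),\qquad M=HZ^{-1/\gamma}.
\]
Then $h_\zeta(w)$ is nonincreasing and $w^{1-\zeta}h_\zeta(w)$ is nondecreasing. Since $h_\zeta\le1+h$, dominated convergence gives $\EE[Z|M-V^*|]\to0$ as $\zeta\to0$.

Fix $\zeta$ and let $K=1-\zeta^2/2$. For each $n\ge2/\zeta^2$, we construct a game with $n$ agents, this value of $K$ and $\beta\le1/(n-1)$, together with a $\beta$-Nash equilibrium such that $(1-1/n)M\le V\le M$. A diagonal sequence then gives b).

For $\tau\in(0,\zeta/2]$ and $u\in[\zeta,1/\zeta]$, let
\[
g(u)=\int_\tau^u\big(1-(\tau/t)^\gamma\big)\,dt .
\]
As $\tau\to0$, we have $g(u)\to u$ uniformly. Fix $\tau$ such that $g(u)\ge(1-\zeta)u$ on $[\zeta,1/\zeta]$. Then $ug'(u)/g(u)\le1/(1-\zeta)$. For $w_1<w_2$ it follows that
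\[
\frac{g(h_\zeta(w_1))}{g(h_\zeta(w_2))}\le\Big(\frac{h_\zeta(w_1)}{h_\zeta(w_2)}\Big)^{1/(1-\zeta)}\le\frac{w_2}{w_1}.
\]
So $\Lambda g(H)$ is a nondecreasing function of $\Lambda$.

Give the agents $i<n$ the target share $\kappa=K/(n-1)\le1/n$, and let $\beta_n=\alpha_n=0$. Let $H_0\ge\zeta$ be the essential infimum of $H$, and put
\[
N=\Big\lfloor\frac{H-H_0}{\kappa(H-\tau)}\Big\rfloor .
\]
This is a nondecreasing function of $H$, hence a nonincreasing function of $\Lambda$, and $\PP(N=0)>0$. Also $0\le N\le n-1$ almost surely, because $(H_0-\tau)/(H-\tau)\ge\zeta^2/2$. With $A_i=\{N\ge i\}$, define
\[
X_i=\kappa\big(H\1_{A_i}+\tau\1_{A_i^c}\big)Z^{-1/\gamma}\quad(i<n),\qquad X_n=(H_0-K\tau)Z^{-1/\gamma}.
\]
We set $x_i=\EE[ZX_i]$ and $\alpha_i=\PP(A_i)$. Then $VZ^{1/\gamma}=H_0+N\kappa(H-\tau)$, and so $(1-\kappa)M\le V\le M$.

It remains to find the multipliers. For $i<n$ take $\lambda_i=(\kappa\tau)^\gamma$. At $(z,y)=(Z,M)$, formula \eqref{eq:cost} gives $a_i=\kappa\tau Z^{-1/\gamma}$ and $C_i=\kappa\Lambda g(H)$. By the monotonicity of $N$ and $C_i$ in $\Lambda$, no value of $C_i$ on $A_i$ exceeds a value of $C_i$ on $A_i^c$. Hence $(X_i,\1_{A_i})$ solves $(L_i)$ for the finite multiplier $\eta_i=\inf_{A_i^c}C_i$. For the last agent take $\lambda_n=(H_0-K\tau)^\gamma$ and $\eta_n=0$. By Lemma \ref{lem:verify}, the profile is a $\beta$-Nash equilibrium.
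\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] In particular, the Kelly portfolio is a limit for every $\gamma$, although no agent has logarithmic utility. In the construction, agent $n$ holds the Merton portfolio and can be split into arbitrarily many small agents.
\item[b)] \cite{BG25} observe that the constrained agent meets her target where $Z$ is small if $\gamma>1$, and where $Z$ is large if $\gamma<1$. In both cases she adds wealth where the Merton payoff is low compared with the Kelly payoff. Theorem \ref{thm:converse} shows how far this effect can go in a large group.
\item[c)] With one stock, $\mu=0.03$ and $\sigma=0.2$, the Kelly portfolio invests $75\%$ of the wealth in the stock. For $\gamma=3$, the strategy $\widehat\pi$ of Theorem \ref{thm:strategy} always invests between $25\%$ and $75\%$. For $\gamma=0.7$ it invests between $75\%$ and about $107\%$.
\end{itemize}
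\end{remark}

\subsection{Target shares which add up to one}

Let $\beta_i=1/(n-1)$ for all $i$, so that $\kappa_i=1/n$ and $K=1$. Then
\[
\sum_i(X_i-\kappa_iV)^+=\frac12\sum_i|X_i-V/n| .
\]
Theorem \ref{thm:main}~b) therefore says that, up to a small error, $V$ can be far from $m(Z)$ only in states where the agents have nearly equal wealth. For two agents with $\alpha_1=\alpha_2=1$, such herding appears in \cite{BG25}. In their setting it disappears as soon as one probability is less than one. With different utility functions it can persist for approximate equilibria.

Consider the Black--Scholes market and an even number $n\ge4$. Half of the agents have utility $\ln\xi$, and the others have utility $-1/\xi$. Take $\lambda_i=1$ and $\eta_i=1/4$, so that $a_i=1/z$ or $a_i=z^{-1/2}$. Let $b$ be independent of $Z$ and take the values $1$ and $1.1$ with equal probability. It can be obtained from the sign of a coordinate of $W_{T/2}-W_T/2$.

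On $E=\{1\le Z\le1.1\}$ put $M=nb$, $X_i=b$ and $\1_{A_i}=1$ for all $i$. This is balanced, since $a_i\le b$ and $C_i\le Z(b-a_i)\le0.21$. On $E^c$ take any measurable selection of balanced vectors, which exists as in the proof of Theorem \ref{thm:exist}. With $x_i=\EE[ZX_i]$ and $\alpha_i=\PP(A_i)$, Lemma \ref{lem:verify} shows that we have a $\beta$-Nash equilibrium.

We always have $M/n\ge\frac12\max\{1/Z,Z^{-1/2}\}$. For $Z\ge16$, a logarithmic agent therefore has $C_i\ge1-\ln2>1/4$. For $Z<1/64$, each of the other agents has $C_i\ge\frac12-2\sqrt Z>1/4$. Thus the $\alpha_i$ are bounded away from one, uniformly in $n$. By Lemma \ref{lem:balanced}~a), $v/n$ is bounded as well. Nevertheless, for every measurable function $m$,
\[
\EE\big[Z\,|V-m(Z)|\big]\ge\frac n{20}\,\PP(E).
\]
Hence, for $K=1$, the relative error in \eqref{eq:main} need not tend to zero with $\eps+\beta$.

\section{Conclusion}\label{sec:conclusion}

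With a common peer index and many agents, the game with value at risk based constraints can be analyzed for different utility functions whose relative risk aversions are bounded and bounded away from zero. For probabilities below one, pure approximate equilibria exist under an explicit capital condition. If the sum of the target shares stays away from one from below, the individual bets cancel in every approximate equilibrium, up to an explicit error. For a common power utility, the limits of the total wealth are then exactly the claims with elasticity between the Merton and the Kelly value. If the target shares add up to one, the group can gamble as a whole by herding. We have not treated uniqueness, weights $\beta_{ij}$ which are not of product form, or agents with different information.

\section{Appendix}

\subsection{Convexity on atomless spaces}

Part a) of the next lemma is Lyapunov's convexity theorem. For part b), see \cite{A65} and \citet[Part I, Section D.II]{H74}.

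\begin{lemma}\label{lem:aumann}
\begin{itemize}
\item[a)] For integrable random vectors $\xi_0,\xi_1$ in $\R^k$ and $t\in[0,1]$, there is an event $A$ with $\EE[\xi_1\1_A+\xi_0\1_{A^c}]=t\,\EE\xi_1+(1-t)\,\EE\xi_0$.
\item[b)] Let $\Pi$ be a compact metric space. Let $\Gamma$ be a correspondence from $\Pi\times(0,\infty)$ to $\R^k$ with nonempty values and closed graph. Suppose that one integrable random variable bounds the norms of all elements of all sets $\Gamma(p,Z)$. Then the correspondence $p\mapsto\{\EE\xi:\xi\text{ measurable},\ \xi\in\Gamma(p,Z)\text{ a.s.}\}$ has nonempty convex values and a closed graph.
\end{itemize}
\end{lemma}

\subsection{Utility maximization against an index}

\begin{lemma}\label{lem:balanced}
Fix $p$ and $z>0$.
\begin{itemize}
\item[a)] For all $y>0$ and $L>1$, every solution $(\xi,e)$ of $(L_i)$ satisfies
\[
z\xi\le\frac{eC_i}{1-L^{-\gl}}+Lza_i .
\]
\item[b)] There is a balanced vector for $(p,z)$.
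\end{itemize}
\end{lemma}

\begin{proof}
a) We may assume that $\xi>La_i$, so that $e=1$ and $\xi=\kappa_iy$. For $t\ge La_i$, \eqref{eq:rra} gives $\lambda_iU_i'(t)\le zL^{-\gl}$. Hence $C_i\ge z(1-L^{-\gl})(\xi-La_i)$.

b) Let $D_+$ be the set of $y>0$ for which some choice of solutions has $\sum_i\xi_i\ge y$. Define $D_-$ in the same way with the reverse inequality. Both sets are closed in $(0,\infty)$, and together they cover it. Small $y$ belong to $D_+$, since $\xi_i\ge a_i$. Large $y$ belong to $D_-$, by a) and $eC_i\le\eta_i$. By connectedness there is $y\in D_+\cap D_-$.

For this $y$, pass from a choice with sum at most $y$ to a choice with sum at least $y$, changing one agent at a time. Each step changes the sum by at most $\kappa y$. So one of the choices has its sum in $[(1-\kappa)y,y]$.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $(M,(X_i,\1_{A_i})_i)$ be almost surely balanced for $(p,Z)$. Suppose for each $i$ that $\EE[ZX_i]=x_i$, and that $\PP(A_i)\ge\alpha_i$ with equality if $\eta_i>0$. Then $(X_1,\dots,X_n)$ is a $\beta$-Nash equilibrium. More precisely, every $Y\in\mathcal X_i$ with $\PP(Y\ge\beta_iB_i)\ge\alpha_i$ satisfies
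\begin{equation}\label{eq:gain}
\lambda_i\big(\EE U_i(Y)-\EE U_i(X_i)\big)\le\frac{\EE[ZY]}{1-\beta}-x_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $X_i\ge a_i=I_i(Z/\lambda_i)$, we have $X_i\in\mathcal X_i$. On $A_i$ we have $X_i\ge\kappa_iM\ge\kappa_iV$, so all constraints hold. Given $Y$, put $A=\{Y\ge\beta_iB_i\}$ and $\widetilde Y=Y/(1-\beta)$. We claim that
\begin{equation}\label{eq:lagr}
\lambda_iU_i(\widetilde Y)-Z\widetilde Y+\eta_i\1_A\le\lambda_iU_i(X_i)-ZX_i+\eta_i\1_{A_i}.
\end{equation}
Where $a_i\ge\kappa_iM$, the right side equals $\lambda_iU_i(a_i)-Za_i+\eta_i$, and \eqref{eq:fenchel} applies. Elsewhere $X_i\le\kappa_iM$, and so $B_i\ge(1-\kappa-\kappa_i)M$. On $A$ this gives
\[
Y\ge\frac{\kappa_i}{1-\kappa_i}(1-\kappa-\kappa_i)M=\Big(1-\frac{\kappa}{1-\kappa_i}\Big)\kappa_iM\ge(1-\beta)\kappa_iM .
\]
Thus $(\widetilde Y,\1_A)$ is admissible in $(L_i)$, and \eqref{eq:lagr} follows.

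Now take expectations and use $\eta_i\PP(A)\ge\eta_i\PP(A_i)$ and $\widetilde Y\ge Y$. This proves \eqref{eq:gain}. If its left side is nonnegative, then $\EE[ZY]\ge(1-\beta)x_i$.
\end{proof}

\subsection{Multipliers for efficient profiles}\label{sec:mult}

In the rest of the appendix we fix an agent $i$ and write $U=U_i$. We consider functions
\begin{equation}\label{eq:ell}
\ell(s;z,y)=\lambda U(sy)-zsy+\phi(s),\qquad\phi(s)=\sum_{k=1}^N\eta_k\1\{s\ge u_k\},
\end{equation}
with $\lambda>0$, $\eta_k\ge0$ and $0=u_0\le u_1\le\dots\le u_N\le\kappa_i$. Let $a(z)=I_i(z/\lambda)$.

Given $s>0$, let $u_k$ be the largest of these points with $u_k\le s$. Replacing $s$ by $(a(z)/y)\vee u_k$ does not decrease $\phi$, and it strictly increases the concave part of $\ell$ unless the two points coincide. So $\ell(\cdot\,;z,y)$ attains its maximum, and all maximizers are among the points $(a(z)/y)\vee u_k$. In particular, a maximizer is at least $a(z)/y$, with equality if it exceeds $\kappa_i$. We put
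\[
R(s;z,y)=\max_{t>0}\ell(t;z,y)-\ell(s;z,y).
\]

\begin{lemma}\label{lem:mult}
For every $\eps$-efficient profile and every $\delta>0$, there is a function of the form \eqref{eq:ell} with
\[
\EE R(S_i;Z,V)\le(\eps+\kappa_i)x_i+\delta .
\]
\end{lemma}

\begin{proof}
Choose $N$ and $\zeta\in(0,1)$ such that, with $h=\kappa_i/N$, we have $hv+\EE[ZV\1_A]\le\delta/2$ whenever $\PP(A)\le\zeta$. Let $u_k=kh$. For $Y\in\mathcal X_i$ and $k=1,\dots,N$, put
\[
g_0(Y)=\EE U(Y)-\EE U(X_i),\qquad g_k(Y)=\PP(Y\ge u_kV)-\PP(S_i\ge u_k)+\zeta .
\]
We first show that
\begin{equation}\label{eq:primal}
g_0(Y),\dots,g_N(Y)\ge0\quad\Longrightarrow\quad\EE[ZY]\ge c_0:=(1-\eps-\kappa_i)x_i-\delta/2 .
\end{equation}
Since $\PP$ is atomless, there is an event $A$ of probability $\zeta$ on which $Y/V$ takes its lowest values. For each $k$, one of the events $A$ and $\{Y<u_kV\}$ contains the other. Therefore
\[
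\PP\big(A\cup\{Y\ge u_kV\}\big)=\min\{1,\zeta+\PP(Y\ge u_kV)\}\ge\PP(S_i\ge u_k),\qquad k=0,\dots,N .
\]
Put $Y_1=Y+hV+V\1_A$. Rounding $s\in[0,\kappa_i]$ down to the grid, we obtain $\PP(Y_1\ge sV)\ge\PP(S_i\ge s)$. Let $Y_2=Y_1/(1-\kappa_i)$. On $\{Y_1\ge sV\}$,
\[
\frac{Y_2}{Y_2+B_i}\ge\frac{Y_2}{Y_2+V}\ge\frac{s}{s+1-\kappa_i}\ge s .
\]
Hence $Y_2\ge Y$ satisfies \eqref{eq:better}, and efficiency gives $\EE[ZY_1]\ge(1-\kappa_i)(1-\eps)x_i$. This proves \eqref{eq:primal}.

The set $\mathcal X_i$ is closed under pasting along events. By Lemma \ref{lem:aumann}~a), the vectors $(\EE[ZY],g_0(Y),\dots,g_N(Y))$ with $Y\in\mathcal X_i$ therefore form a convex set. For $Y=2V$ all $g_k$ are strictly positive, which is Slater's condition. The separating hyperplane theorem now gives $\lambda^0,\eta_1^0,\dots,\eta_N^0\ge0$ with
\[
\EE[ZY]-\lambda^0g_0(Y)-\sum_{k=1}^N\eta_k^0\,g_k(Y)\ge c_0\qquad\text{for all }Y\in\mathcal X_i .
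\]
By \eqref{eq:fenchel}, there is also a constant $c_1$ with $\EE[ZY]-g_0(Y)\ge c_1$ for all $Y\in\mathcal X_i$. Take a convex combination of these two inequalities with a small positive weight on the second. We obtain $\lambda>0$ and $\eta_k\ge0$ such that, after dropping the terms with $\zeta$,
\[
\EE[ZY]-\lambda g_0(Y)-\EE\big[\phi(Y/V)-\phi(S_i)\big]\ge c_0-\delta/2\qquad\text{for all }Y\in\mathcal X_i .
\]
This is the same as
\[
\EE\big[\ell(Y/V;Z,V)-\ell(S_i;Z,V)\big]\le(\eps+\kappa_i)x_i+\delta .
\]
Finally, let $Y$ be the best of the finitely many claims $a(Z)\vee u_kV$ in each state. Then $Y\in\mathcal X_i$ by Remark \ref{rem:int}, and the left side equals $\EE R(S_i;Z,V)$.
\end{proof}

\subsection{Comparing two states}

\begin{lemma}\label{lem:compare}
Let $\ell$ be of the form \eqref{eq:ell} and let $\rho\in(0,1)$. Suppose that
\[
z_1y_1^\gamma\le\rho\,z_2y_2^\gamma\qquad\text{for all }\gamma\in[\gl,\gu].
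\]
For $j=1,2$, let $t_j$ maximize $\ell(\cdot\,;z_j,y_j)$. Then, for all $s>0$,
\begin{align*}
R(s;z_2,y_2)&\ge(1-\rho)\,z_2y_2\,(s-t_1)^+,\\
R(s;z_1,y_1)&\ge(1-\rho)\,z_1y_1\,(t_2-s)^+ .
\end{align*}
In particular, $t_2\le t_1$.
\end{lemma}

\begin{proof}
Put $q_j(u)=\lambda U'(uy_j)/z_j$ and $c_j(u)=z_jy_j(1-q_j(u))$. Then
\[
\ell(t;z_j,y_j)-\ell(s;z_j,y_j)=\phi(t)-\phi(s)-\int_s^tc_j(u)\,du ,
\]
and $c_j(u)\ge0$ if and only if $u\ge a(z_j)/y_j$. The assumption and \eqref{eq:rra} give $q_2\le\rho q_1$. The assumption for $\gamma=1$ gives $z_1y_1\le\rho z_2y_2$; this is where the Kelly portfolio enters. Where $q_1\le1$, we obtain
\begin{equation}\label{eq:c1}
c_2-c_1\ge z_2y_2(1-\rho q_1)-\rho z_2y_2(1-q_1)=(1-\rho)z_2y_2 .
\end{equation}
Where $q_1>1$, we have $c_2^+\ge z_2y_2(1-\rho q_1)^+\ge z_1y_1(1-\rho q_1)$, and so $c_2^+-c_1\ge(1-\rho)q_1z_1y_1$. Together with \eqref{eq:c1}, this shows that
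\begin{equation}\label{eq:c2}
c_2^+-c_1\ge(1-\rho)z_1y_1\qquad\text{on }(0,\infty).
\end{equation}

Let $s>t_1$. The optimality of $t_1$ gives $\phi(s)-\phi(t_1)\le\int_{t_1}^sc_1\,du$, and $q_1\le1$ on $[t_1,s]$. Comparing $s$ with $t_1$ in the second state and using \eqref{eq:c1}, we get
\[
R(s;z_2,y_2)\ge\int_{t_1}^s(c_2-c_1)\,du\ge(1-\rho)z_2y_2(s-t_1).
\]

Let $s<t_2$, and put $s_0=s\vee(a(z_2)/y_2)\le t_2$. The monotonicity of $\phi$ and the optimality of $t_2$ give
\[
\phi(t_2)-\phi(s)\ge\phi(t_2)-\phi(s_0)\ge\int_{s_0}^{t_2}c_2\,du=\int_s^{t_2}c_2^+\,du .
\]
Comparing $s$ with $t_2$ in the first state and using \eqref{eq:c2}, we get
\[
R(s;z_1,y_1)\ge\int_s^{t_2}(c_2^+-c_1)\,du\ge(1-\rho)z_1y_1(t_2-s).
\]
The last assertion is the first inequality for $s=t_2$.
\end{proof}

\end{document}
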